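# Which Agent Should Sample? Competitive Event-Triggers for Cooperative Gaussian Process Learning under a Shared Variance Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** In formation control with Gaussian processes (GPs), a tracking guarantee can be obtained from a budget on the sum of the agents' posterior variances. This paper asks how many samples an event-trigger needs to respect such a budget. The comparison is with the best schedule chosen in hindsight for the same states, under a budget that is smaller by a fixed factor. We consider $N\ge2$ agents with a common kernel, signal-to-noise ratio $\sigma_f^2$, and a fixed budget per agent above the noise level. Each agent uses the most certain prediction among its own and those of at most $\Delta$ mutual neighbors. We give a random and a deterministic trigger that come within a factor $O(\log N+\Delta\log(1+\sigma_f^2))$ of the hindsight schedule, for every horizon and state dimension. Both guarantees hold in closed loop, the random one with high probability and an additive term. For large $N$ and $\sigma_f^2\ge N^2$, this order is optimal on every graph, in the worst case over kernels and state sequences. In contrast, per-agent thresholds and the centralized choice of a smallest update set can lose a factor of order $N$, already for a scalar exponential kernel whose prior variance is large compared with the budget.

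## I. Introduction

Event-triggered learning adds a measurement to a GP model only when the model has become too uncertain for the control task [2]. Dai, Yang, Zhang, Zhai, Xia and Hirche [1] developed this idea for leader-follower formations in which agents exchange predictions but keep their data private. Their bound on the formation error involves the Euclidean norm of all agents' prediction error bounds, so the agents draw on one common allowance of uncertainty.

Two ways of managing this allowance appear in [1]. A centralized trigger monitors the norm and selects the agents to be updated, either by a binary program or by a heuristic. A distributed trigger gives each agent its own threshold. In the reported simulations, the distributed trigger collects up to about 20% more samples than the centralized heuristic. Later work treats consensus tasks [3], the selection of informative neighbors [4], and computational delays [5].

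This leaves open how far any of these triggers is from the smallest number of samples that the same motion required. The difficulty is specific to a network. When the allowance is exhausted, many different agents could restore it, and the best choice depends on where they will travel next. Bounds through the maximal information gain [6] concern the worst trajectory in a domain, and do not compare with the best schedule for the given one. We are not aware of such a comparison for cooperative GP learning.

The closest methods come from online algorithms. Competition with a slightly more constrained optimum goes back to Sleator and Tarjan [7]. Selection with probability proportional to a squared residual underlies adaptive sampling [8] and randomly pivoted Cholesky factorization [9]. Online subset selection with logarithmic overhead is studied in [10]–[12], for a single learner whose residual is measured over the whole stream. Our deterministic trigger borrows the idea of accumulating unserved demand from online facility location, where lower bounds on nested scales are also standard [13], [14]. For agents that never revisit a state, the allocation problem resembles the management of a sorting buffer [15]. In the present problem, several learners with permanent, correlated data must satisfy a joint constraint at every instant, and their states may react to the sampling decisions.

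### A. Contribution and Structure

Under the model of Section II, in which the hindsight schedule has a strictly smaller budget, we obtain three results.

1. Two triggers attain the factor $O(\log N+\Delta\log(1+\sigma_f^2))$ for every bounded kernel (Section III). One draws an agent with probability proportional to its predictive variance. The other is deterministic and stores additional unlabeled states.
2. For sufficiently large $N$ and $\sigma_f^2$, both terms are unavoidable in the worst case (Section IV). The term $\log N$ comes from the shared budget and appears for the exponential kernel on the line, where a single agent has a constant ratio. The second term comes from the exchange of predictions. It appears on every graph with a mutual link, for suitable kernels in high dimension.
3. For the exponential kernel with large $\sigma_f^2$, the selection rules of [1], applied to the variance budget, lose a factor of order at least $N$ or $\sqrt N$. Every trigger in which each agent observes at most $k$ agents loses a factor of order at least $N/k$ (Section V).

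Section VI concludes.

### B. Notation and Graph Theory

The agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, communicate over a directed graph. The set $\bar{\mathcal N}_i$ contains the agents linked to $i$ in both directions. We put $\mathcal C_i=\{i\}\cup\bar{\mathcal N}_i$ and $\Delta=\max_i|\bar{\mathcal N}_i|$. Note that $j\in\mathcal C_i$ if and only if $i\in\mathcal C_j$. Logarithms are natural, and $\mathbb A+\mathbb B$ is the concatenation of two lists.

## II. Problem Setting and Preliminaries

### A. Multi-Agent System and Cooperative Learning

The dynamics of all agents contain the same unknown function $f:\mathbb X\to\mathbb R$. Agent $i$ has the state $x_i(t)\in\mathbb X$ at the decision instants $t=1,2,\dots$, and learns $f$ from its data set $\mathbb D_i$.

**Assumption 1.** All agents use the same positive semidefinite kernel $\kappa$, with $\kappa(x,x)\le\sigma_f^2$, and the same noise variance, which is normalized to one.

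**Assumption 2.** The data sets start empty and are never pruned or exchanged. After the states at instant $t$ are revealed, each agent may take finitely many independent measurements at its own current state. Each measurement counts as one sample.

It is convenient to allow other noise levels in the analysis. An *observation* $(x,w)$ has location $x$ and precision $w>0$. A sample is an observation with $w=1$, and an observation of precision zero is omitted. For a list $\mathbb A$ with Gram matrix $K$ and diagonal precision matrix $W$, the posterior variance is
$$
v(x\mid\mathbb A)=\kappa(x,x)-k_{\mathbb A}(x)^T(K+W^{-1})^{-1}k_{\mathbb A}(x).
$$
It does not increase when the list grows. Appending $(x,w)$ changes the variance at $x$ from $v$ to $v/(1+wv)$.

In [1], agent $i$ uses a convex combination of the predictions from $\mathcal C_i$, with the error bound
$$
\hat\eta_i=\sqrt\beta\sum_{j\in\mathcal C_i}\omega_{ij}\sqrt{v(x_i\mid\mathbb D_j)}+\gamma .
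$$
This bound is smallest when all weight is placed on the most certain prediction, and we adopt that choice. Write
$$
v_i=v(x_i\mid\mathbb D_i),\qquad \hat v_i=\min_{j\in\mathcal C_i}v(x_i\mid\mathbb D_j).
$$
The *budget of level $b$* is the requirement that, after the updates at every instant,
$$
\sum_{i\in\mathcal V}\hat v_i\le Nb. \tag{1}
$$

The tracking bound in [1] is a multiple of a bound on $\|\iota+\hat\eta\|$, where the constant vector $\iota$ accounts for agents without access to the leader. Under (1), this norm is at most $\|\iota+\gamma\mathbf 1\|+\sqrt{\beta Nb}$. This motivates the budget. The results below concern the variances alone and do not require $f$ to be drawn from the prior.

### B. Comparison with Hindsight

A *trigger* is a causal, possibly random rule that obeys Assumption 2 and maintains (1). It has no preview of future states. Let $M(T)$ be its total number of samples up to instant $T$.

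Fix two levels $1\le b_*<b$. Let $\mathrm{OPT}(T)$ be the least number of samples in a schedule that obeys Assumption 2 and meets the budget of level $b_*$ on the same states up to $T$. The schedule may depend on all these states. One sample per agent and instant suffices, so $\mathrm{OPT}(T)\le NT$. Define
$$
q=\frac{1+b}{1+b_*}>1,\qquad \Lambda=\log(1+Nb)+\Delta\log(1+\sigma_f^2). \tag{2}
$$

The states are *prescribed* if they are fixed before the run. In *closed loop*, they may depend arbitrarily on earlier decisions and measurements, and $\mathrm{OPT}(T)$ is evaluated on the realized states.

A trigger is *$R$-competitive* on a class of kernels if
$$
\mathrm E[M(T)]\le R\,\mathrm{OPT}(T)+C
$$
for all kernels in the class, all prescribed states and all $T$. The constant $C$ may depend on the graph and on $b,b_*,\sigma_f$.

## III. Competitive Event-triggered Online Learning

Both proposed triggers perform two steps at each instant.

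- **Step 1.** Every agent with $v_i\ge Nb$ takes one sample.
- **Step 2.** While $\sum_i\hat v_i\ge Nb$, one agent is selected and takes one sample, and the variances are recomputed.

The triggers differ only in the selection rule of Step 2.

### A. Information Accounting

For lists of observations, define
$$
G(\mathbb A)=\log\det(I+WK),\qquad G(\mathbb B\mid\mathbb A)=G(\mathbb A+\mathbb B)-G(\mathbb A).
$$
The following lemma is the chain rule for Gaussian information, as used in [6].

**Lemma 1.** The quantity $G(\mathbb B\mid\mathbb A)$ is nonnegative. Appending $(x,w)$ to $\mathbb B$ raises it by $\log(1+wv(x\mid\mathbb A+\mathbb B))$. Appending $(x,w)$ to $\mathbb A$ lowers it by
$$
\log\frac{1+wv(x\mid\mathbb A)}{1+wv(x\mid\mathbb A+\mathbb B)}\ge0 .
$$

*Proof.* The value of $G$ does not depend on the order of the list. By the Schur complement formula, appending $(x,w)$ to any list $\mathbb A$ raises $G(\mathbb A)$ by $\log(1+wv(x\mid\mathbb A))\ge0$. The claims follow by subtraction and by monotonicity of the variance. ∎

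Fix a run up to $T$ and an optimal schedule for its states, with $m=\mathrm{OPT}(T)$ samples. Let $\mathbb S_i$ collect the samples that this schedule takes at the agents of $\mathcal C_i$. A schedule sample of agent $j$ at instant $t$ is entered into the lists $\mathbb S_i$, $i\in\bar{\mathcal N}_j$, *before* Step 1. It is entered into $\mathbb S_j$ *between* Steps 1 and 2.

We also allow initially empty lists $\mathbb W_i$ of *virtual* observations, which involve no measurement and do not enter (1). A *virtual round of precision $w$* takes place during Step 2 and appends $(x_i,w)$ to $\mathbb W_i$ for every $i$. Put
$$
\tilde v_i=v(x_i\mid\mathbb D_i+\mathbb W_i),\qquad u_i=v(x_i\mid\mathbb D_i+\mathbb W_i+\mathbb S_i),
$$
$$
\Phi=\sum_iG(\mathbb S_i\mid\mathbb D_i+\mathbb W_i),\qquad \Psi=\sum_iG(\mathbb W_i\mid\mathbb D_i).
$$
Both potentials start at zero and remain nonnegative.

**Lemma 2.** Under Assumptions 1 and 2, the following statements hold for any selection rule. All variances are evaluated just before the operation concerned.

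(i) The entries of the schedule raise $\Phi$ by at most $m\Lambda$ in total and do not change $\Psi$.

(ii) A sample of the trigger at agent $i$ lowers $\Psi$ by $\log\frac{1+v_i}{1+\tilde v_i}\ge0$ and lowers $\Phi$ by $\log\frac{1+\tilde v_i}{1+u_i}\ge0$.

(iii) Throughout Step 2, $\sum_iu_i\le Nb_*$. All but at most $m$ samples of Step 1 satisfy $1+v_i\ge q(1+u_i)$.

(iv) A virtual round raises $\Psi$ by $a=\sum_i\log(1+w\tilde v_i)$ and lowers $\Phi$ by at least $a-wNb_*$.

*Proof.* (i) A schedule sample of agent $j$ enters at most $\Delta$ lists of neighbors, and each entry adds at most $\log(1+\sigma_f^2)$. When it enters $\mathbb S_j$, Step 1 has made $v_j\le Nb$. That entry therefore adds at most $\log(1+Nb)$.

(ii) This is Lemma 1 with $w=1$.

(iii) Let $\hat v_i^*$ be the aggregated variance of the schedule after its updates at the current instant. Once $\mathbb S_i$ has received all entries of that instant, it contains the schedule's data set of every $j\in\mathcal C_i$. Hence $u_i\le\hat v_i^*$, which proves the first claim.

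Each agent samples at most once in Step 1. Thus at most $m$ samples of Step 1 occur at an agent and instant where the schedule also samples. For every other one, $\mathbb S_i$ is already complete, so $u_i\le Nb_*$ and
$$
\frac{1+v_i}{1+u_i}\ge\frac{1+Nb}{1+Nb_*}\ge q .
$$

(iv) Lemma 1 gives the change of $\Psi$ and shows that $\Phi$ falls by $a-\sum_i\log(1+wu_i)$. The last sum is at most $wNb_*$ by (iii). ∎

By Lemma 2, the schedule contributes at most $m\Lambda$ units of information that the trigger lacks. A good selection rule must recover a fixed amount of it per sample, without knowing which agents hold it.

### B. Random Event-trigger

The random trigger selects agent $i$ in Step 2, using fresh randomness, with probability
$$
p_i=\frac{1+\hat v_i}{S},\qquad S=\sum_j(1+\hat v_j). \tag{3}
$$
At every draw, $S\ge N(1+b)$. Each $p_i$ is bounded away from zero, and Step 2 stops at the latest when every agent has been drawn. It therefore terminates almost surely.

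**Theorem 1.** Let Assumptions 1 and 2 hold, let $1\le b_*<b$, and use the rule (3).

(i) For prescribed states,
$$
\mathrm E[M(T)]\le\Big(1+\frac{\Lambda}{\log q}\Big)\mathrm{OPT}(T).
$$

(ii) Let $\delta\in(0,1)$ and $\bar q=q/(q-1)$. In closed loop, with probability at least $1-\delta$ and simultaneously for all $T$,
$$
M(T)\le(1+6\bar q^{\,2}\Lambda)\,\mathrm{OPT}(T)+2\bar q\log(1/\delta).
$$

*Proof.* (i) Use no virtual rounds, so that $\tilde v_i=v_i\ge\hat v_i$. Since the states are prescribed, the optimal schedule can be fixed before the run. By Lemma 2 and Jensen's inequality, the conditional expected decrease of $\Phi$ at a draw is at least
$$
\sum_ip_i\log\frac{1+\hat v_i}{1+u_i}\ge-\log\sum_ip_i\frac{1+u_i}{1+\hat v_i}=\log\frac{S}{\sum_i(1+u_i)}\ge\log q .
$$
All but $m$ samples of Step 1 also lower $\Phi$ by at least $\log q$. The decreases are nonnegative and sum to at most $m\Lambda$. Taking expectations gives $(\mathrm E[M(T)]-m)\log q\le m\Lambda$.

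(ii) The optimal schedule now depends on the draws, so the previous computation is unavailable. We instead compare the draws with virtual observations that do not involve the schedule.

Let $M_1$ and $M_2$ count the samples of the two steps up to $T$. Lemma 2 without virtual rounds gives, on every path,
$$
M_1\le m+m\Lambda/\log q\le m+\bar q\,m\Lambda. \tag{4}
$$

Put $\lambda=(q-1)/3$. For the analysis only, precede the $n$-th draw by a virtual round of precision $\lambda/S_n$, where $S_n$ is the current value of $S$. Let $a_n$ be the resulting increase of $\Psi$, and let $\psi_n$ be the decrease of $\Psi$ caused by the drawn sample. With the variances taken before the virtual round, define
$$
y_i=\min\{\tilde v_i,\hat v_i\},\qquad \rho_n=\frac{1}{S_n}\sum_i(1+y_i).
$$

If agent $i$ is drawn, Lemma 2(ii) gives
$$
e^{-\psi_n}\le\min\Big\{1,\frac{1+\tilde v_i}{1+\hat v_i}\Big\}=\frac{1+y_i}{1+\hat v_i}.
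$$
The conditional expectation of $e^{-\psi_n}$ is therefore at most $\rho_n$. Hence the products of the factors $e^{-\psi_n}/\rho_n$ form a nonnegative supermartingale starting at one, which we hold constant after the last draw if there is one. By Ville's maximal inequality, it stays below $1/\delta$ with probability at least $1-\delta$. This event does not refer to any schedule or horizon.

On this event, let $A=\sum_{n\le M_2}a_n$. Since $\Psi\ge0$,
$$
\sum_{n\le M_2}(1-\rho_n)\le\sum_{n\le M_2}\log\frac1{\rho_n}\le\sum_{n\le M_2}\psi_n+\log\frac1\delta\le A+\log\frac1\delta. \tag{5}
$$
Moreover, $y_i/S_n\in[0,1]$, so concavity of the logarithm gives
$$
a_n\ge\sum_i\log\Big(1+\frac{\lambda y_i}{S_n}\Big)\ge\Big(\rho_n-\frac N{S_n}\Big)\log(1+\lambda). \tag{6}
$$
Put $\omega=3/2+1/\lambda=3\bar q-3/2$. From $\log(1+\lambda)\ge2\lambda/(2+\lambda)$ we have $1+1/\log(1+\lambda)\le\omega$. Combining (5), (6) and $N/S_n\le1/(1+b)$ yields
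$$
\frac{b}{1+b}M_2\le\omega A+\log\frac1\delta .
$$

On the other hand, $\Phi\ge0$ and Lemma 2 give, on every path,
$$
A\le m\Lambda+\frac{\lambda b_*}{1+b}M_2 .
$$
We have $\omega\lambda=(q+1)/2$ and $(q-1)b_*\le b-b_*$. Consequently,
$$
\frac{b-\omega\lambda b_*}{1+b}\ge\frac{b-b_*}{2(1+b)}=\frac1{2\bar q}.
$$
It follows that $M_2\le(6\bar q^{\,2}-3\bar q)m\Lambda+2\bar q\log(1/\delta)$. Adding (4) completes the proof. ∎

The trigger of Theorem 1 stores nothing beyond the GP data. Its central node only adds $N$ numbers and draws an index. Without mutual links, its ratio is $O(\log N)$ for all kernels, however large their prior variance.

The selection program in [1] also allows unequal update costs and offsets inside the norm. The next result covers both, for requirements on the predictive standard deviations $\zeta_i=\sqrt{1+\hat v_i}$.

**Corollary 1.** Let Assumptions 1 and 2 hold, let a sample at agent $i$ cost $c_i>0$, and let $q>1$ be arbitrary. Let the states and the nondecreasing convex functions $F_t:(0,\infty)^N\to\mathbb R$ be prescribed. Omit Step 1. While $F_t(\zeta)>1$, take a subgradient $g$ of $F_t$ at $\zeta$ and draw agent $i$ with probability proportional to $g_i\zeta_i/c_i$. Then the expected cost is at most
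$$
\frac{\log(1+\sigma_f^2)}{\log q}\,\max_j\sum_{i\in\mathcal C_j}\frac{c_i}{c_j}
$$
times the cost of any schedule whose predictive standard deviations satisfy $F_t(\sqrt q\,\zeta^*)\le1$ at every instant.

*Proof.* Use the potential $\sum_ic_iG(\mathbb S_i\mid\mathbb D_i)$, and enter all schedule samples at the start of their instant. A schedule sample at $j$ raises the potential by at most $\sum_{i\in\mathcal C_j}c_i\log(1+\sigma_f^2)$. A drawn sample at $i$ lowers it by at least $2c_i\log(\zeta_i/\zeta_i^*)$.

Monotonicity gives $g\ge0$, and convexity gives $g^T\zeta>\sqrt q\,g^T\zeta^*$. For $\pi_i=g_i\zeta_i/g^T\zeta$, Jensen's inequality yields
$$
\sum_i2\pi_i\log\frac{\zeta_i}{\zeta_i^*}\ge2\log\frac{g^T\zeta}{g^T\zeta^*}\ge\log q .
$$
The probability of drawing $i$, multiplied by $c_i$, is proportional to $\pi_i$. Thus the expected decrease at a draw is at least $\log q$ times its expected cost. Summing over the draws proves the claim. ∎

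An example is $F_t(\zeta)=\|\iota+\gamma\mathbf 1+\sqrt\beta\zeta\|/\bar\rho$ with a constant threshold $\bar\rho$.

### C. Deterministic Event-trigger

Randomness can be removed if each agent actually stores its list $\mathbb W_i$. Fix $r\in(1,q)$. In each pass of Step 2, agent $i$ computes
$$
\tau_i=\frac{1+\hat v_i}{r}-1,\qquad w_i=\inf\Big\{w\ge0:\frac{\tilde v_i}{1+w\tilde v_i}\le\tau_i\Big\}, \tag{7}
$$
where $\inf\emptyset=\infty$. A virtual round of precision $w=\min_iw_i$ is performed, and one agent attaining the minimum takes a sample.

An agent that was often uncertain about the same part of $f$ during earlier violations has a small $\tilde v_i$ there. It is then preferred to an agent whose uncertainty is larger but has not been encountered before.

**Theorem 2.** Let Assumptions 1 and 2 hold, let $1\le b_*<b$, and use the rule (7). Then Step 2 terminates. For every state sequence, including those generated in closed loop, and for every $T$,
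$$
M(T)\le\Big(1+\frac{\Lambda}{(1-r/q)\log r}\Big)\mathrm{OPT}(T).
$$

*Proof.* Put $b'=(1+b)/r-1>b_*$. In Step 2, $\sum_i\tau_i\ge Nb'>0$. Some $\tau_i$ is therefore positive, and $w$ is finite. By minimality of $w$,
$$
a=\int_0^w\sum_i\frac{\tilde v_i}{1+s\tilde v_i}\,ds\ge w\sum_i\tau_i\ge wNb' .
$$
Since $b_*/b'\le(1+b_*)/(1+b')=r/q$, Lemma 2(iv) shows that the round lowers $\Phi$ by at least $\alpha a$, where $\alpha=1-r/q$. Hence no virtual round raises the potential $\Theta=\Phi+\alpha\Psi$.

After the round, the selected agent satisfies $1+\tilde v_i\le(1+\hat v_i)/r\le(1+v_i)/r$. Its sample lowers $\Theta$ by at least $\alpha\log r$. By Lemma 2(ii) and (iii), all but $m$ samples of Step 1 lower $\Theta$ by at least
$$
\alpha\log\frac{1+v_i}{1+u_i}\ge\alpha\log q\ge\alpha\log r .
$$
The total increase of $\Theta$ is at most $m\Lambda$, and $\Theta\ge0$. This proves the bound for every finite initial segment of the operations up to instant $T$, and hence also proves termination. ∎

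The price of Theorem 2 is memory. Each agent stores up to one unlabeled state for every sample taken in Step 2 anywhere in the network.

**Remark 1 (continuous time and Zeno behavior).** The proofs of Theorems 1 and 2 use only the order of the operations. They remain valid for continuous states and a continuous kernel if the steps are executed as soon as their conditions hold. If $\mathbb X$ is compact, cover it by finitely many closed cells on which $\kappa(x,x)+\kappa(x',x')-2\kappa(x,x')\le1/2$. Two samples at each agent's first entry into each cell keep every variance at most one. Thus $\mathrm{OPT}$ is bounded uniformly in time, and both triggers have finitely many events in total, almost surely in the random case.

## IV. Limits of Event-triggered Online Learning

The lower bounds concern prescribed states at discrete instants. They apply to all triggers, including centralized and random ones.

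### A. Effect of the Shared Budget

Consider the exponential kernel on $\mathbb X=\mathbb R$. After rescaling the states, it reads
$$
\kappa(x,x')=\sigma_f^2\exp\Big(-\frac{|x-x'|}{2\sigma_f^2}\Big),\qquad\text{where we assume }\sigma_f^2\ge6Nb. \tag{8}
$$

**Lemma 3.** For the kernel (8), the following bounds hold.

(i) If $\mathbb D$ contains $H$ samples at one point within distance $d$ of $x$, then $v(x\mid\mathbb D)\le d+1/H$.

(ii) If all samples have distance at least $d$ from $x$, then $v(x\mid\mathbb D)\ge\min\{d,\sigma_f^2\}/3$.

*Proof.* For (i), predict by the mean of the $H$ samples. The mean squared error is at most $2\sigma_f^2(1-e^{-d/(2\sigma_f^2)})+1/H\le d+1/H$.

For (ii), condition additionally on the exact values at $x\pm d$. The process is Markov, so the remaining variance is $\sigma_f^2\tanh(d/(2\sigma_f^2))$. Now use monotonicity and $\tanh y\ge2y/3$ on $[0,1/2]$. ∎

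In all constructions with this kernel, different agents stay in regions at distance at least $\sigma_f^2$ from one another. A neighbor's prediction then has variance at least $\sigma_f^2/3\ge2Nb$, so the constructions work on every graph.

**Theorem 3.** Let $1\le b_*<b$, and let $L$ be the largest integer with $L(49b/b_*)^L\le N$. On any graph, an $R$-competitive trigger for the kernel (8) has $R\ge L/8$.

*Proof.* Assume $L\ge1$, and put
$$
Q=49b/b_*,\qquad d_j=\frac{Nb_*}{2L}Q^{-j},\qquad n_j=\lfloor LQ^j\rfloor .
$$
For $1\le j\le L$ we have $1\le n_j\le N$ and $Nb_*/4\le n_jd_j\le Nb_*/2$.

We describe one block of a random state sequence. Each agent has a home, with local coordinate $0$, and is at home unless stated otherwise. It is also assigned a secret point $z_i$, chosen independently and uniformly from $\{d_0,2d_0,\dots,Ld_0\}$.

1. At the first instant, all agents are at home.
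2. One agent at a time visits its points $d_0,2d_0,\dots,Ld_0$.
3. For $j=1,\dots,L$, divide the agents into at most $2N/n_j$ groups of size at most $n_j$. Each group is given one instant, at which its members are at $z_i+d_j$.

The hindsight schedule lets each agent sample twice at home and twice at $z_i$. By Lemma 3(i), its total variance never exceeds $Nb_*/2+N/2\le Nb_*$. It uses $4N$ samples.

Let $Z$ be the number of pairs of an agent and a visited point at which the trigger samples in phase 2. Call agent $i$ *informed* if it has sampled at $z_i$. The first two phases do not depend on the secrets, so the expected number of informed agents is $\mathrm E[Z]/L$.

When an uninformed agent arrives at $z_i+d_j$, all its data lie at distance at least $d_{j-1}-d_j=(Q-1)d_j$. Unless it samples, Lemma 3(ii) gives $\hat v_i\ge16(b/b_*)d_j$. By (1), at most $Nb_*/(16d_j)\le n_j/4$ uninformed members of a group can refrain from sampling. This leaves at most $N/2$ such agents for each $j$. The expected number of samples in the block is therefore at least
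$$
\mathrm E[Z]+L\Big(\frac N2-\frac{\mathrm E[Z]}{L}\Big)=\frac{LN}{2}.
$$

Repeat the block $n$ times, with independent secrets and in regions separated by at least $\sigma_f^2$. Some fixed choice of the secrets gives $\mathrm E[M]\ge nLN/2$, while $\mathrm{OPT}\le4nN$. Letting $n\to\infty$ proves the claim. ∎

**Remark 2.** Since $L\sim\log N/\log(49b/b_*)$, Theorem 3 matches the first term of $\Lambda$ in order. The loss is caused by sharing the budget and not by its size. Suppose that a single agent has the budgets $Nb$ and $Nb_*$, and samples when its variance exceeds $Nb$. By Lemma 3, its samples are more than $Nb-1$ apart, and each lies within $3Nb_*$ of a sample of the hindsight schedule. Its ratio is at most $1+6Nb_*/(Nb-1)\le13$.

### B. Effect of Cooperative Prediction

The next theorem shows that a single mutual link rules out any bound that is independent of $\sigma_f$. It uses the kernels
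$$
\kappa(x,x')=x^Tx'=\sigma_f^2-\tfrac12\|x-x'\|^2 \tag{9}
$$
on spheres of radius $\sigma_f$ in arbitrary finite dimension.

**Theorem 4.** Consider any graph with $\Delta\ge1$. Let $1\le b_*\le b$, $\sigma_f^2\ge6Nb$ and $Q>b/b_*$. Put
$$
\eta=\min\Big\{\frac12,\frac{b_*-b/Q}{4}\Big\},\qquad L=\Big\lfloor\frac{\log(\eta\sigma_f^2/(Nb))}{\log Q}\Big\rfloor .
$$
An $R$-competitive trigger on the class (9) has $R\ge\Delta L$.

*Proof.* Assume $L\ge1$ and fix $n\in\mathbb N$. Choose an agent with $\Delta$ mutual neighbors, call it the hub, and label these neighbors $l=1,\dots,\Delta$. Put
$$
u=\frac N2\Big(b_*+\frac bQ\Big),\qquad h_j=(Q-1)Q^{j-1}u\quad(1\le j\le L).
$$
Then $Qu>Nb$, $u+2\eta\le Nb_*$ and $h_j\le\eta\sigma_f^2$.

*The states.* Take mutually orthonormal vectors $e_0$, $p_{l,k}$, $g_\nu$ and $e_{\nu,j}$, where $l\le\Delta$, $k\le nL$, $\nu\le n$ and $j\le L$. A vector $z\perp e_0$ with $\|z\|\le\sigma_f$ stands for the state $z+(\sigma_f^2-\|z\|^2)^{1/2}e_0$. All agents are at $z=0$ at the first instant, and afterwards unless stated otherwise. Let $J_1,\dots,J_\Delta$ be independent and uniform on $\{1,\dots,nL\}$.

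1. The hub visits all points $\sqrt u\,p_{l,k}$.
2. The hub visits all points $\sigma_fg_\nu$.
3. One neighbor $l$ at a time visits, for each $\nu$ and in the order $j=1,\dots,L$, the points
$$
z_{l,\nu,j}=\sqrt{2Nb}\,p_{l,J_l}+\sqrt{h_j}\,g_\nu+\sqrt u\,e_{\nu,j}.
$$

These points are admissible because $\|z_{l,\nu,j}\|^2\le3Nb+\sigma_f^2/2\le\sigma_f^2$. For the variance computations, represent the prior as $f(x)=\xi^Tx$ with a standard normal vector $\xi$.

*The schedule.* Every agent takes $H$ samples at $z=0$. The hub also takes $H$ samples at each point $\sqrt u\,p_{l,J_l}$ and one sample at each point $\sigma_fg_\nu$. An agent at $z=0$ has variance at most $1/H$. The total variance is at most $u+N/H$ in phase 1 and at most $1+N/H$ in phase 2.

To predict at $z_{l,\nu,j}$, the hub can combine three quantities. It uses its sample mean at $\sqrt u\,p_{l,J_l}$ with coefficient $\theta=\sqrt{2Nb/u}$, and its sample at $\sigma_fg_\nu$ with coefficient $\sqrt{h_j}/\sigma_f$. It uses its sample mean at $z=0$ to cancel the error along $e_0$, which requires a coefficient of modulus at most $1+\theta$. The mean squared error is at most
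$$
u+\eta+\frac{\theta^2+(1+\theta)^2}{H}.
$$
Choose $H$, independently of $n$, such that $N+\theta^2+(1+\theta)^2\le\eta H$. Since $u+2\eta\le Nb_*$ and $Nb_*\ge2$, the budget of level $b_*$ holds throughout. Thus $\mathrm{OPT}\le n+(N+\Delta)H$.

*The trigger.* Suppose that the hub has not sampled at $\sqrt u\,p_{l,J_l}$. Then the data of every agent other than $l$ are orthogonal to $p_{l,J_l}$. Their variances at $z_{l,\nu,j}$ are at least $2Nb$.

Now give agent $l$ the exact values of $\xi^Te_0$ and $\xi^Tp_{l,J_l}$, and the exact values of $f$ at all its earlier states. Its posterior precision for $\xi^Tg_\nu$ becomes $1+\sum_{j'<j}h_{j'}/u=Q^{j-1}$, and it knows nothing about $\xi^Te_{\nu,j}$. Its variance on arrival at $z_{l,\nu,j}$ is therefore at least
$$
u+h_jQ^{-(j-1)}=Qu>Nb .
$$
Hence agent $l$ must sample at each of its $nL$ points.

Let $Z_l$ count the points $\sqrt u\,p_{l,k}$ sampled in phase 1. That phase is independent of $J_l$. The expected number of samples at these points and at agent $l$ is at least
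$$
\mathrm E[Z_l]+nL\Big(1-\frac{\mathrm E[Z_l]}{nL}\Big)=nL .
$$
These samples are distinct for different $l$, so some fixed choice of the $J_l$ gives $\mathrm E[M]\ge\Delta nL$. Letting $n\to\infty$ completes the proof. ∎

**Remark 3.** Theorem 4 allows $b_*=b$. For $\sigma_f^2\ge24Nb$, the choice $1-1/Q=12N/\sigma_f^2$ then gives $R\ge\Delta(\sigma_f^2/(24N)-1)$. Without a gap between the two budgets, no bound that is logarithmic in $\sigma_f$ can hold.

**Corollary 2.** Fix $1\le b_*<b$. Let $R^\star$ be the infimum of the competitive ratios on the class of all kernels satisfying Assumption 1.

(i) For all sufficiently large $N$, all $\sigma_f^2\ge N^2$ and every graph,
$$
R^\star=\Theta(\log N+\Delta\log\sigma_f^2).
$$
The constants depend only on $b$ and $b_*$, and a deterministic trigger attains this order.

(ii) For a fixed graph with $\Delta\ge1$, as $\sigma_f\to\infty$,
$$
\frac{1-o(1)}{\log(b/b_*)}\le\frac{R^\star}{\Delta\log\sigma_f^2}\le\frac{1+o(1)}{\log q}.
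$$

*Proof.* The upper bounds are Theorems 1 and 2. For (i), take the larger of the bounds in Theorem 3 and Theorem 4, the latter with $Q=2b/b_*$, and use $\log(\sigma_f^2/N)\ge\frac12\log\sigma_f^2$. For (ii), let $\sigma_f\to\infty$ in Theorem 4, and then let $Q\downarrow b/b_*$. ∎

The two constants in (ii) differ by a factor of at most two, because $q\ge\sqrt{b/b_*}$. Their ratio tends to one as $b_*\to\infty$ with $b/b_*$ fixed.

## V. Comparison with Existing Triggers

We finally apply the selection rules of [1] to the budget (1). The thresholds are constant, as in the steady-state regime of [1], and the relaxation used there during transients is not modeled.

- The *distributed rule* keeps $\hat v_i\le b$ for every agent.
- The *smallest-update rule* restores (1) with as few samples as possible at the current instant. It corresponds to the binary program with unit costs.
- The *centralized heuristic* reacts to a violation of (1) by updating at least all agents with $\hat v_i>b$.

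More generally, call a trigger *$k$-local* if there are sets $\mathcal I_i\ni i$ of size at most $k$ with the following property: the distribution of the sampling record of agent $i$ depends only on the prescribed states of the agents in $\mathcal I_i$.

**Proposition 1.** Let $1\le b_*<b$. For the kernel (8) on any graph, the competitive ratio is at least

(i) $Nb_*/(36b)$ for the distributed rule and for the smallest-update rule;

(ii) $\lfloor\sqrt N\rfloor b_*/(18b)$ for the centralized heuristic;

(iii) $Nb_*/(96kb)$ for every $k$-local trigger.

*Proof.* Suppose that $n$ agents advance by $h$ at every instant and the others rest. Let every agent sample twice at the start. Let a moving agent sample twice whenever its distance from its last sample exceeds $Nb_*/(2n)$. By Lemma 3(i), this schedule is feasible, so
$$
\mathrm{OPT}(T)\le2N+\frac{4n^2hT}{Nb_*}. \tag{10}
$$

(i) Let agent 1 advance by $h=9b$. Its variance on arrival is at least $3b$, so the distributed rule samples at every instant.

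The smallest-update rule takes exactly one sample per agent at $t=1$. From $t=2$ on, place each agent $i\ne1$ at a fixed point where $v_i=b$. Such a point exists by continuity. At every later instant, the total variance before the update is at least $Nb+2b$. One sample at a resting agent removes less than $b$, whereas one sample at agent 1 restores (1). The rule therefore selects agent 1 forever, and $M(T)\ge T$.

Allowing $2N$ extra samples at $t=2$ in (10) gives $\mathrm{OPT}(T)\le4N+36bT/(Nb_*)$. Now let $T\to\infty$.

(ii) Let $n=\lfloor\sqrt N\rfloor$ agents advance by $4b$, and let one further agent advance by $\sigma_f^2$. The fast agent violates (1) at every instant, and the slow agents arrive with variances above $b$. Hence $M(T)\ge nT$. Sampling the fast agent twice per instant adds $2T$ to (10), so $\mathrm{OPT}(T)\le2N+18bT/b_*$.

(iii) Join distinct agents $i$ and $j$ if $j\in\mathcal I_i$ or $i\in\mathcal I_j$. This graph has at most $N(k-1)$ edges. By Turán's theorem, it has an independent set $U$ with $|U|\ge N/(2k)$.

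Let all agents of $U$ advance by $h=6Nb/|U|$ while the others rest. A member that does not sample has $\hat v_i\ge2Nb/|U|$, so at least half of the members sample at each instant. Some $i\in U$ thus takes at least $T/2$ samples in expectation.

Now let only this agent move. The states in $\mathcal I_i$ are unchanged, and so is its expected number of samples. However, (10) gives $\mathrm{OPT}(T)\le2N+24bT/(|U|b_*)$, which proves the claim. ∎

The first example explains why solving the binary program exactly is not enough. The resting agents occupy almost the whole budget, but updating them is never the cheapest immediate remedy. Under rule (3), they keep a substantial probability of being drawn for as long as they occupy it.

## VI. Conclusions

We compared event-triggered cooperative GP learning with the best schedule in hindsight under a tighter variance budget. For fixed budget levels, large $N$ and $\sigma_f^2\ge N^2$, the optimal worst-case ratio has order $\log N+\Delta\log\sigma_f^2$ on every graph. A random and a deterministic trigger attain this order. Without mutual links, global coordination reduces the worst-case ratio from order at least $N/k$, for $k$-local triggers, to order $\log N$.

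Three restrictions remain. In closed loop, the hindsight schedule is evaluated on the realized states, and not on those it would itself have produced. The lower bound for mutual links uses a growing state dimension, so a fixed smooth kernel in low dimension may allow a smaller ratio. Finally, the closed-loop bounds grow like $(q-1)^{-2}$ as $q\to1$, compared with $(q-1)^{-1}$ for the random trigger on prescribed states, and we do not know whether this difference is necessary.
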